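# Inverse Concave-Utility RL *is* Regularised Inverse RL Exactly When the Start Does Not Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse concave-utility reinforcement learning (I-CURL) replaces the reward table of inverse RL with the reward function of a mean-field game, because some concave utilities break the Bellman equations. We determine which experts need this replacement. We study experts who play fully mixed equilibria of a continuous monotone mean-field reward, and call an expert *start-invariant* if its policy never depends on the initial distribution. With at least three states, we prove that an expert is start-invariant if and only if a single regularised MDP objective produces its behaviour in all environments. Such an expert therefore maximises a utility, although its game need not have a potential. With two states, the equivalence holds for concave utilities and fails for games. For non-degenerate analytic rewards, two policies observed under one random transition kernel decide the question almost surely. Our main tool is a closed form for the feasible reward set under unknown dynamics. It also shows exactly what I-CURL can identify from all environments together.

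## 1 Introduction

In this work, we characterise the experts for whom inverse concave-utility reinforcement learning reduces to inverse RL with a policy regulariser. In concave-utility RL (CURL), an agent maximises a concave function $F$ of its occupancy measure $d$. Its optimal behaviour is the equilibrium of a mean-field game (MFG) with reward $\nabla F(d)$ [2]. Çelikok, van de Meent and Oliehoek [1] showed that standard inverse RL can exclude such an agent's true reward, and posed I-CURL as an inverse problem for this game.

This leaves three nested models of an expert: regularised MDPs, concave utilities, and monotone MFGs. One fully mixed policy cannot separate them, since all three can explain it. They differ when one objective must explain behaviour in many environments.

Consider the information-limited captain of [1], who maximises $\langle d,r\rangle-\lambda\,\mathrm{KL}(d\,\|\,d^\rho)$ for a prior $d^\rho$. If the ship leaves from another harbour, this captain may steer differently at the same point of the sea. No regularised MDP does that. Suppose now that we meet a captain whose steering never depends on the harbour. Could this captain still have preferences that couple different states, or even cyclic preferences that only a game can represent? Table 1 gives the answer.

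**Table 1.** The behaviour of a start-invariant expert, under the conditions of Definition 2.

| Model of the expert | Two states | Three or more states |
|---|---|---|
| Concave utility | regularised MDP | regularised MDP |
| Monotone MFG | may maximise no concave utility | regularised MDP |

It is standard that regularised MDPs are start-invariant [4, 5]. Our contribution is the converse. It assumes no parametric form, no separability and no independence axiom, and the reward need not be differentiable.

Section 2 fixes the setting. In Section 3.1 we compute the feasible reward set under unknown dynamics. Sections 3.2 and 3.3 use it to prove the characterisation, first locally and then globally. Section 3.4 gives the two-state counterexample, and Section 3.5 gives the test.

## 2 Background

### 2.1 Environments and Occupancy Measures

The state and action sets are finite, with $n=|\mathcal S|\ge2$ and $|\mathcal A|\ge2$. We write $\Delta_+$ for strictly positive distributions and set $D=\Delta_+(\mathcal S\times\mathcal A)$. For $z\in\mathbb R^{\mathcal S}$ and a policy $\pi$, let $(z\pi)(s,a)=z_s\pi_s(a)$. Every $d\in D$ factors uniquely as $m\pi$, where $m$ is its state marginal.

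For $g\in\mathbb R^{\mathcal S\times\mathcal A}$, the row $g(s,\cdot)$ is written $g_s$. Inequalities involving vectors are entrywise. We write $g'\sim g$ if $g'=\alpha g+\beta\mathbf 1$ with $\alpha>0$.

**Definition 1 (Environment).** *Dynamics* are pairs $M=(T,\gamma)$ with $T(\cdot|s,a)\in\Delta_+(\mathcal S)$ and $0<\gamma<1$. They form a convex set $\mathcal M$. An *environment* is a pair $E=(M,\mu)$ with $\mu\in\Delta_+(\mathcal S)$. Its occupancy polytope is
$$\mathcal K_E=\Big\{d\ge0:\ \sum_a d(\cdot,a)=(1-\gamma)\mu+\gamma\,dT\Big\},\qquad dT=\sum_{s,a}d(s,a)T(\cdot|s,a).$$

We call $d\in D$ *attainable* in $M$ if $d\in\mathcal K_{(M,\mu)}$ for some $\mu\in\Delta_+(\mathcal S)$. The flow equation determines $\mu$ continuously, so attainability is an open condition on $(d,M)$. Every $m\pi$ is attainable when all rows of $T$ equal $m$.

Let $(B_MV)(s,a)=V(s)-\gamma\,(TV)(s,a)$. The map $B_M$ is injective, and its range $N_M$ contains the constants. The direction space of $\mathcal K_E$ is $N_M^\perp$. Hence, for $d\in\mathcal K_E\cap D$,
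$$d\text{ maximises }\langle\cdot,g\rangle\text{ on }\mathcal K_E\iff g\in N_M.\tag{1}$$

### 2.2 CURL and Mean-field Games

A mean-field reward is a map $R:D\to\mathbb R^{\mathcal S\times\mathcal A}$. A point $d\in\mathcal K_E\cap D$ is an *equilibrium* if it has zero exploitability, which by (1) means $R(d)\in N_M$. Following [1], $R$ is then called *feasible* for the observation $(E,d)$. CURL is the case $R=\nabla F$.

**Definition 2 (Soft reward).** A continuous reward $R$ is *soft* if both of the following hold.

1. $\langle R(d')-R(d),d'-d\rangle\le0$ for all $d,d'\in D$, strictly when their policies differ.
2. Every environment has an equilibrium in $D$.

The captain's utility has a soft gradient, as do the entropy-exploration and KL-imitation utilities with positive reference measures. The reward $R_0(d)-\lambda\log\pi$ is soft for every $\lambda>0$ and every continuous monotone $R_0$ on the closed simplex (Appendix A.1).

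The first condition gives a form of the weak axiom of revealed preference:
$$\langle R(d),d'-d\rangle\le0\ \Longrightarrow\ \langle R(d'),d'-d\rangle\le0,\quad\text{strictly if the policies differ.}\tag{2}$$
This implication is unchanged if either reward vector is replaced by a $\sim$-equivalent one.

**Lemma 3.** *A soft reward has exactly one equilibrium $d^E$ in each environment, and $E\mapsto d^E$ is continuous.*

The proof is standard and is given in Appendix A.1.

### 2.3 Regularised MDPs

**Definition 4 (Start-invariance and regularised representation).** A soft reward is *start-invariant* if the policy of $d^{(M,\mu)}$ does not depend on $\mu$. We then denote this policy by $\pi^M$.

A soft reward has a *regularised representation* if there are upper semicontinuous concave functions $u_s:\Delta(\mathcal A)\to[-\infty,\infty)$ such that, in every environment, $d^E$ is the unique maximiser on $\mathcal K_E$ of
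$$G_u(m\pi)=\sum_s m_s\,u_s(\pi_s).$$

Writing $u_s(p)=\langle p,r_s\rangle-\Omega_s(p)$ gives the usual regularised objective, with a stationary reward $r$ and convex regularisers $\Omega_s$. The same functions $u_s$ must serve for all kernels, discount factors and initial distributions.

## 3 Regularised Inverse RL for CURL

**Theorem 5 (Characterisation).** *Let $R$ be soft. Suppose that $n\ge3$, or that $R$ is the gradient of a concave utility. Then $R$ is start-invariant if and only if it has a regularised representation.*

The difficulty is that behaviour constrains $R$ only at measures that occur as equilibria. We begin by finding these measures.

### 3.1 The Feasible Reward Set under Unknown Dynamics

**Definition 6 (Solvent pair).** Given $d\in D$ and $g\in\mathbb R^{\mathcal S\times\mathcal A}$, subtract a constant from $g$ so that $\langle d,g\rangle=0$. The gain and loss of state $s$ are
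$$b_s^\pm=\sum_a d(s,a)\,g(s,a)^\pm,\qquad x^\pm=\max(\pm x,0).$$
The pair $(d,g)$ is *solvent* if the states can be numbered $1,\dots,n$ so that $g_1>0>g_n$ and
$$w_k:=\sum_{s<k}b_s^+-\sum_{s\le k}b_s^->0\qquad(1<k<n).$$

In words, we pass through the states, paying each loss before collecting the gain, and the balance must stay positive. Solvency is an open condition and is invariant under $\sim$. Once the two end states are chosen, maximising the smallest balance is Johnson's two-machine scheduling problem [7], so solvency can be checked by sorting.

**Theorem 7 (Feasible rewards under unknown dynamics).** *Let $d\in D$ and let $g$ be non-constant. There is an $M\in\mathcal M$ with $d$ attainable in $M$ and $g\in N_M$ if and only if $(d,g)$ is solvent.*

*Proof.* Write $d=m\pi$ and assume $\langle d,g\rangle=0$.

*Necessity.* Let $d\in\mathcal K_{(M,\mu)}$ and $g=B_MV$. Then $V$ is non-constant, and $(1-\gamma)\langle\mu,V\rangle=\langle d,g\rangle=0$. The positive kernel $\tilde T=\gamma T+(1-\gamma)\mu$ satisfies $d\tilde T=m$ and $\tilde TV=V-g$. So $g_s>0$ wherever $V$ is maximal, and $g_s<0$ wherever $V$ is minimal.

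Number the states by decreasing $V$, and let $1<k<n$. If $V(k)=\max V$, then $w_k=\sum_{s<k}b_s^+>0$. If $V(k)=\min V$, then $w_k=\sum_{s>k}b_s^->0$. Otherwise Jensen's inequality is strict for $f(v)=(v-V(k))^+$, and
$$\langle m,f(V)\rangle=\langle d,\tilde Tf(V)\rangle>\langle d,f(V-g)\rangle\ge\langle m,f(V)\rangle-w_k.$$
The last step uses $f(v)\ge v-V(k)$ at states $s<k$, the exact contribution $b_k^-$ at state $k$, and $f\ge0$ elsewhere. Hence $w_k>0$.

*Sufficiency.* Note that $w_1=w_n=0$. Let the kernel $T^g$ move from $(k,a)$ to $k\pm1$ with probability
$$\varepsilon\big(g(k,a)^\pm+w_k/m_k\big),$$
and otherwise stay at $k$. Take $\varepsilon$ small enough that the probability of staying is positive. Since $b_k^++w_k=b_{k+1}^-+w_{k+1}$, the flows between neighbouring states balance, so $dT^g=m$. Let $V(k)=c-k/\varepsilon$, with $c$ chosen so that $\langle m,V\rangle=0$. Then $V-T^gV=g$.

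Now put $\tilde g=V-(V-g)/\gamma^2$, so that $\langle d,\tilde g\rangle=0$. For $\gamma$ near $1$, the pair $(d,\tilde g)$ is solvent with the same numbering, and $T^{\tilde g}$ is a kernel for the same $\varepsilon$. The positive kernel $T=\gamma T^{\tilde g}+(1-\gamma)m$ satisfies $dT=m$ and
$$\gamma TV=\gamma^2(V-\tilde g)=V-g.$$
Thus $d$ is attainable with $\mu=m$, and $g\in N_M$. ∎

We also need the geometry of the set $\mathcal M(g)=\{M\in\mathcal M:g\in N_M\}$.

**Lemma 8.**

1. *Let $M\in\mathcal M(g)$. If $h\in N_{M'}$ for all $M'\in\mathcal M(g)$ near $M$, then $h\in\operatorname{span}(\mathbf 1,g)$.*
2. *For non-constant $g$, any two points of $\mathcal M(g)$ are joined by a path in $\mathcal M(g)$.*
3. *Suppose $g$ and $g'$ differ only in row $s$, and $g_i,g_i'>c>g_j,g_j'$ for some states $i,j$ and some number $c$. Then $g=B_{M_0}V$ and $g'=B_{M_1}V$ for a common $V$ and for dynamics $M_0,M_1$ that differ only in the transitions out of $s$.*

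The proof is in Appendix A.2. We can now intersect the feasible sets of [1] over all environments.

**Corollary 9 (What I-CURL can identify).** *For a soft reward $R$, the set of all its equilibria is*
$$\mathcal V=\{d\in D:\ R(d)\text{ is constant, or }(d,R(d))\text{ is solvent}\}.$$
*A reward $R'$ is feasible for every observation $(E,d^E)$ if and only if $R'(d)\in\operatorname{span}(\mathbf 1,R(d))$ for all $d\in\mathcal V$.*

*Proof.* The first claim follows from (1) and Theorem 7. Sufficiency in the second claim is immediate from (1). For necessity, $d^E$ remains an equilibrium of $R$, for a suitable initial distribution, under all nearby dynamics in $\mathcal M(R(d^E))$. Lemma 8(1) then applies. ∎

In particular, suppose that under $R(d)$ every state has one action above the average $\langle d,R(d)\rangle$ and one below it. Then no environment produces $d$, or any measure close to it.

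### 3.2 Local Representation

In this subsection and the next, $R$ is soft and start-invariant. Thus, whenever $m\pi$ is attainable in $M$,
$$\pi=\pi^M\iff R(m\pi)\in N_M.\tag{3}$$

**Lemma 10.** *If $R$ takes a constant vector as a value, then $\pi^M$ does not depend on $M$. Otherwise, let $g=R(m\pi)$ and suppose that $(m\pi,g)$ and $(m'\pi,g)$ are both solvent. Then $R(m'\pi)\sim g$.*

*Proof.* Let $m\pi$ be an equilibrium under dynamics $M$, and put $g=R(m\pi)$. Take $m'$ near $m$. Both $m\pi$ and $m'\pi$ are attainable in every $M'$ near $M$. If also $g\in N_{M'}$, two uses of (3) give $R(m'\pi)\in N_{M'}$. By Lemma 8(1),
$$R(m'\pi)\in\operatorname{span}(\mathbf 1,R(m\pi))\qquad\text{for }m\pi\in\mathcal V\text{ and }m'\text{ near }m.\tag{4}$$

For fixed $\pi$, the set of $m$ with $R(m\pi)$ constant is closed, and it is open by (4). If it is non-empty, it is all of $\Delta_+(\mathcal S)$. Then (3) gives $\pi^M=\pi$ for every $M$.

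Now suppose that $R$ is never constant, and let $X=\{m':(m'\pi,g)\text{ is solvent}\}$. By Theorem 7, $X$ is the image of $\mathcal M(g)\times\Delta_+(\mathcal S)$ under the map giving the state occupancy of $\pi$. So $X$ is connected, by Lemma 8(2).

The subset of $X$ on which $R(m'\pi)\in\operatorname{span}(\mathbf 1,g)$ is relatively closed and contains $m$. Each of its points gives an equilibrium, so it is open by (4). It therefore equals $X$. The coefficient of $g$ is continuous on $X$, never zero, and equal to $1$ at $m$. Hence it is positive. ∎

In the first case of Lemma 10, the functions $u_s=-\mathrm{KL}(\cdot\,\|\,\pi_s)$ are a regularised representation. From now on we assume that $R$ is never constant.

A *chart* at $m^0\pi^0$ consists of a neighbourhood $O$ of $m^0$, a convex neighbourhood $U=\prod_sU_s$ of $\pi^0$, and continuous maps $g_s:U_s\to\mathbb R^{\mathcal A}$ with three properties:

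- $R(m\pi)\sim g(\pi):=(g_s(\pi_s))_s$ on $O\times U$;
- $u_s(p):=\langle p,g_s(p)\rangle$ is strictly concave, with gradient $g_s(p)$ along the simplex;
- the vector $u(\pi)=(u_s(\pi_s))_s$ is never constant.

**Proposition 11.** *Under the hypotheses of Theorem 5, every equilibrium has a chart. Near a common point, any two charts satisfy $\tilde g=\alpha g+\beta\mathbf 1$ with constants $\alpha>0$ and $\beta$.*

*Proof.* Let $m^0\pi^0$ be an equilibrium, and start from $g(\pi)=R(m^0\pi)$. Choose $O$ and $U$ so that $(m\pi,g(\pi))$ is solvent on $O\times U$, with a fixed numbering of the states. By Lemma 10,
$$R(m\pi)\sim g(\pi)\quad\text{whenever }\pi\in U\text{ and }(m\pi,g(\pi))\text{ is solvent.}\tag{5}$$
We may *rescale* $g$, that is, replace it by $\alpha(\pi)g(\pi)+\beta(\pi)\mathbf 1$ for continuous functions $\alpha>0$ and $\beta$. Put $u_s(\pi)=\langle\pi_s,g_s(\pi)\rangle$, so that $u_1>u_n$. Define
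$$e_s=\langle\pi_s',g_s(\pi')-g_s(\pi)\rangle=u_s(\pi')-u_s(\pi)-\langle g_s(\pi),\pi'_s-\pi_s\rangle.$$
We seek a rescaling for which $e=o(\delta)$ as $\delta=|\pi'-\pi|\to0$, at each fixed $\pi$. Equivalently, we want
$$\mathrm du_s=\langle g_s,\mathrm d\pi_s\rangle\quad\text{on }U,\text{ for all }s.\tag{6}$$

*Step 1: the error is affine in $u$.* Let $\ell$ be the affine function on $\mathbb R$ with $\ell(u_1(\pi))=e_1$ and $\ell(u_n(\pi))=e_n$. We claim that, under any rescaling,
$$e_s=\ell(u_s(\pi))+o(\delta)\quad\text{for all }s.\tag{7}$$

Take $z\perp\mathbf 1,u(\pi)$ with $m^0\pm z\in O$, and take $y\perp\mathbf 1$ with $\langle y,u(\pi)\rangle=1$. Set $d=m^0\pi$ and $d'=(m^0+z+\tau y)\pi'$. Then
$$\langle g(\pi),d'-d\rangle=O(\delta)+\tau(1+O(\delta)),$$
which vanishes for some $\tau=O(\delta)$. For this $\tau$, (2) gives $\langle g(\pi')-g(\pi),d'-d\rangle\le0$. Since $d'-d=z\pi'+O(\delta)$ and $g$ is continuous, we get $\langle z,e\rangle\le o(\delta)$. The same holds for $-z$. So $e$ is within $o(\delta)$ of $\operatorname{span}(\mathbf 1,u(\pi))$, which proves (7).

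*Step 2: for $n\ge3$, the end states ignore the others.* Rescale so that $u_1\equiv1$ and $u_n\equiv0$. Shrink $U$ so that $g_n<c<g_1$ on $U$ for a fixed $c\in(0,1)$. We claim that $g_1$ and $g_n$ now depend only on $(\pi_1,\pi_n)$.

Suppose $m$ has support $\{1,n\}$ and $g_n(\pi)<\langle m\pi,g(\pi)\rangle<g_1(\pi)$. Then every positive $m'$ near $m$ makes $(m'\pi,g(\pi))$ solvent. Indeed, $b_1^+$ stays bounded away from zero, while the gains and losses of the middle states are small. So $m$ is a limit of points to which (5) applies.

Let $\pi,\pi'\in U$ agree at states $1$ and $n$. Let $\bar m$ put mass $c$ on state $1$ and mass $1-c$ on state $n$, so that $\bar m\pi=\bar m\pi'$. Let $x$ be a zero-sum vector supported on $\{1,n\}\times\mathcal A$ with $\langle g(\pi),x\rangle<0$. For small $t>0$, write $\bar m\pi+tx=m^t\pi^t$, choosing the middle rows of $\pi^t$ to be those of $\pi'$.

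Both $(\bar m,\pi)$ and $(m^t,\pi^t)$ satisfy the condition above. Applying (2) to positive approximations gives $\langle g(\pi^t),x\rangle\le0$. Letting $t\to0$ gives $\langle g(\pi'),x\rangle\le0$. As this holds for all such $x$, we have $g(\pi')=\alpha g(\pi)+\beta\mathbf 1$ on rows $1$ and $n$. The normalisation forces $\alpha=1$ and $\beta=0$.

*Step 3: proof of (6) for $n\ge3$.* If only $\pi_2$ varies, Step 2 gives $\ell=0$. By (7), $u_2$ therefore has partial gradient $g_2$ in $\pi_2$.

The function $u_2$ cannot be constant as $\pi_2$ varies with the other rows fixed at $\pi^0$. Otherwise each $g_2(\pi)$ on this slice would be a constant row. Two distinct policies of the slice, both with marginal $m^0$, would then make both inner products in (2) zero.

So there are choices $\sigma,\sigma'$ of the middle rows $(\pi_2,\dots,\pi_{n-1})$ such that
$$u_2(\pi_1,\sigma,\pi_n)<u_2(\pi_1,\sigma',\pi_n)$$
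at $(\pi_1^0,\pi_n^0)$. Shrink $U_1$ and $U_n$ so that this persists. Rescale, using functions of $(\pi_1,\pi_n)$ only, so that the two sides are identically $0$ and $1$.

The rows $g_1,g_n$ still depend only on $(\pi_1,\pi_n)$. Hence $\ell$ depends only on the end rows of $\pi$ and $\pi'$. Replace the middle rows of both policies by $\sigma$. This leaves $\ell$ unchanged and makes $e_2=0$, so (7) gives $\ell(0)=o(\delta)$. Using $\sigma'$ gives $\ell(1)=o(\delta)$. For the original policies, (7) now gives $e=o(\delta)$.

*Step 4: proof of (6) for $n=2$ and $R=\nabla F$.* On $O\times U$, the function $F(m\pi)$ has positive derivative in $m_1$. After shrinking $U$, the implicit function theorem gives $C^1$ maps $m^{(1)},m^{(2)}:U\to O$ with $m^{(1)}_1<m^{(2)}_1$ and with each $F(m^{(k)}(\pi)\pi)$ constant.

Rescale so that $\langle m^{(k)},u\rangle\equiv k$ for $k=1,2$. This linear system shows that $u$ is $C^1$. Differentiating the constant value of $F$, and then the normalisation, gives
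$$\langle\mathrm dm^{(k)},u\rangle+\sum_sm_s^{(k)}\langle g_s,\mathrm d\pi_s\rangle=0=\langle\mathrm dm^{(k)},u\rangle+\sum_sm_s^{(k)}\,\mathrm du_s.$$
The vectors $m^{(1)},m^{(2)}$ are linearly independent, so (6) follows.

*Step 5: strict concavity.* By (6), $u_s$ is $C^1$ and depends only on $\pi_s$. The row $g_s$ is determined by $u_s$ and its gradient, so it too depends only on $\pi_s$.

Shrink $U$ so that for all $\pi,\pi'\in U$ some $m'\in O$ satisfies $\langle g(\pi),m'\pi'-m^0\pi\rangle=0$. Let $\pi$ and $\pi'$ differ only at $s$, with rows $p\ne p'$. The strict form of (2) gives
$$m_s'\big[\langle g_s(p),p'\rangle-u_s(p')\big]+m_s^0\big[\langle g_s(p'),p\rangle-u_s(p)\big]>0.\tag{8}$$
Each bracket is the height of a tangent plane above the graph of $u_s$.

If $u_s$ were not concave, subtracting a chord along some segment would give a $C^1$ function $f$ with $f(0)=f(1)=0$ and a negative minimum. For two distinct small slopes $\lambda$, the minimisers of $f(t)-\lambda t$ are interior. They are distinct because $f'=\lambda$ there. Their tangents lie below the graph on the whole segment, contradicting (8). An affine piece also contradicts (8). So $u_s$ is strictly concave.

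*Step 6: uniqueness.* Two charts satisfy $\tilde g=\alpha(\pi)g+\beta(\pi)\mathbf 1$, and hence $\tilde u=\alpha u+\beta\mathbf 1$. Since $u$ is non-constant, $\alpha$ and $\beta$ are differentiable. Applying (6) to both charts gives $u_s\,\mathrm d\alpha+\mathrm d\beta=0$ for every $s$. So $\mathrm d\alpha=\mathrm d\beta=0$. ∎

### 3.3 Global Representation

Distant environments could still give charts that no single family of concave functions extends. We now exclude this.

Fix an initial distribution, and write $d^M$ for the resulting equilibrium. By Lemma 3, a chart $g$ at $d^M$ defines a map $M'\mapsto g(\pi^{M'})$ near $M$. By Proposition 11, these maps differ on overlaps by locally constant increasing affine transformations. Their germs therefore form a covering space of $\mathcal M$. As $\mathcal M$ is convex, this covering has a global section.

We obtain a continuous map $M\mapsto g^M\sim R(d^M)$ that is locally of the form $g(\pi^M)$ for a chart $g$. Define $V^M$ by $g^M=B_MV^M$. By strict concavity, every point of $\mathcal M$ has a neighbourhood in which all $M,M'$ satisfy
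$$\langle\pi_s^M,\,g_s^{M'}-g_s^M\rangle\ge0,\quad\text{with equality only if }\pi_s^M=\pi_s^{M'}.\tag{9}$$

**Proposition 12.** *The inequality $\langle\pi_s^M,g_s^{M'}-g_s^M\rangle\ge0$ holds for all $M,M'\in\mathcal M$ and all states $s$.*

*Proof. Step 1: an envelope formula.* Let $M_t=(T_t,\gamma)$ be a $C^1$ path, with associated $\pi^t$, $g^t$ and $V_t$. Let $P_{\sigma,t}$ be the state transition matrix of $\pi^\sigma$ under $T_t$. Put
$$W(\sigma,t)=(I-\gamma P_{\sigma,t})^{-1}\big(\langle\pi_k^\sigma,g_k^\sigma\rangle\big)_{k\in\mathcal S}.$$
Averaging $g^t=B_{M_t}V_t$ with $\pi^\sigma$ gives $(I-\gamma P_{\sigma,t})V_t=(\langle\pi_k^\sigma,g_k^t\rangle)_k$. So (9) implies
$$V_t\ge W(\sigma,t)\text{ for nearby }\sigma,t,\qquad V_t=W(t,t).\tag{10}$$
Consequently,
$$W(\sigma,t)-W(\sigma,\sigma)\le V_t-V_\sigma\le W(t,t)-W(t,\sigma).$$
The derivative of $W$ in its second argument is jointly continuous. Hence $V_t$ is differentiable, with
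$$\dot V_t=(I-\gamma P_{t,t})^{-1}\kappa_t,\qquad\kappa_t(k)=\gamma\sum_a\pi_k^t(a)\,(\dot T_tV_t)(k,a).\tag{11}$$

*Step 2: removing control from the other states.* Fix $s$. Let $\mathcal M_s$ be the convex set of dynamics in which the action affects transitions only at $s$. Starting from any $M$, keep $\gamma$ and the rows of $s$ fixed, and solve
$$\dot T_t(\cdot|k,a)=\sum_b\pi_k^{M_t}(b)\,T_t(\cdot|k,b)-T_t(\cdot|k,a)\qquad(k\ne s).$$
The vector field is continuous, so Peano's theorem gives a solution. The rows of state $k$ stay in their initial convex hull, because the maximum of any linear functional over these rows cannot increase. The solution therefore stays in a compact subset of $\mathcal M$ and exists for all $t\ge0$. Differences between the rows of $k$ decay as $e^{-t}$, so $M_t$ converges to a point of $\mathcal M_s$.

Along this path $\kappa_t=0$. So $V_t$ is constant, and hence $g_s^t$ is constant. By the equality case of (9), $\pi_s^t$ is constant too. By continuity, it suffices to prove the proposition for $M,M'\in\mathcal M_s$.

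*Step 3: giving both dynamics the same value function.* On $\mathcal M_s$, each row $g_k^M$ with $k\neq s$ has the form $c_k^M\mathbf 1$. Applying (9) in both directions shows that $c_k^M$ is locally constant. It is therefore a constant $c_k$. So $g=g^M$ and $g'=g^{M'}$ differ only in row $s$.

We check the remaining hypothesis of Lemma 8(3). If two of the $c_k$ differ, take those states as $i$ and $j$. Otherwise all $c_k$ equal some $c_0$. By solvency, each point of $\mathcal M_s$ has row $s$ entirely above $c_0$ or entirely below it. By connectedness, the side is the same throughout $\mathcal M_s$. So we may take $s$ and any other state as $i$ and $j$, in the appropriate order.

Lemma 8(3) now gives $M_0\in\mathcal M(g)$, $M_1\in\mathcal M(g')$ and a common $V$. By Theorem 7, Lemma 10 and (3), the policy equals $\pi^M$ throughout $\mathcal M(g)$. Thus $M''\mapsto g^{M''}$ is locally constant on $\mathcal M(g)$, and it is constant there by Lemma 8(2). The same holds for $g'$. Therefore
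$$\pi^{M_0}=\pi^M,\qquad V^{M_0}=V=V^{M_1}.$$

*Step 4: a maximum principle.* Join $M_0$ to $M_1$ by a segment, and let $f(t)=V_t(s)$. Then $f(0)=f(1)$. The vector $\kappa_t$ is supported on $s$, so by (11) the derivative $f'(t)$ has the sign of $\kappa_t(s)$. Moreover,
$$\kappa_0(s)=\langle\pi_s^M,g_s-g_s'\rangle.$$

Suppose this number were positive. Then the smallest maximiser $\sigma$ of $f$ lies in $(0,1)$, and $\kappa_\sigma=0$. Since the path is affine, $P_{\sigma,t}V_\sigma$ does not depend on $t$. Hence $W(\sigma,t)=V_\sigma$ for all $t$. By (10), $f(t)\ge f(\sigma)$ for $t$ slightly below $\sigma$, contradicting the choice of $\sigma$. ∎

*Proof of Theorem 5.* Suppose $R$ is start-invariant. The case in which $R$ takes a constant value was settled after Lemma 10. Otherwise define
$$u_s(p)=\inf_{M\in\mathcal M}\langle p,g_s^M\rangle.$$
This function is concave and upper semicontinuous. By Proposition 12, $u_s(\pi_s^M)=\langle\pi_s^M,g_s^M\rangle$. Since $g^M\in N_M$, every $d\in\mathcal K_E$ with $E=(M,\mu)$ satisfies
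$$G_u(d)\le\langle d,g^M\rangle=\langle d^E,g^M\rangle=G_u(d^E).$$

For uniqueness, write $d^M=m\pi^M$, and let $g$ be the chart that gives the global section near $M$. Take $\pi$ near $\pi^M$. Because $T$ is positive and $V^M$ is non-constant, some $M'$ near $M$ satisfies $B_{M'}V^M=g(\pi)$. The measure $m\pi$ is attainable in $M'$, so (3) gives $\pi^{M'}=\pi$.

Thus $u_s$ agrees near $\pi_s^M$ with the strictly concave function of the chart. The concave function $u_s-\langle\cdot,g_s^M\rangle$ therefore has $\pi_s^M$ as its only maximiser. Every point of $\mathcal K_E$ has a positive state marginal, so $d^E$ is the only maximiser of $G_u$.

Conversely, suppose $R$ has a regularised representation. Let $V$ be the fixed point of the contraction
$$V\mapsto\Big(\max_p\ u_s(p)+\gamma\langle p,(TV)_s\rangle\Big)_s.$$
On $\mathcal K_E$,
$$G_u(m\pi)=(1-\gamma)\langle\mu,V\rangle+\sum_sm_s\big[u_s(\pi_s)-\langle\pi_s,(B_MV)_s\rangle\big].$$
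Each bracket has maximum zero. So $\pi$ is optimal exactly when all brackets vanish, and this condition does not involve $\mu$. ∎

### 3.4 Games with Two States

**Proposition 13.** *For $n=2$ and every $|\mathcal A|\ge2$, there is a smooth, strictly monotone, start-invariant soft reward such that no concave function has $d^E$ as its unique maximiser on every $\mathcal K_E$.*

*Proof. Construction.* Fix a positive policy $\bar\pi$ with both rows non-uniform. Let $H$ be the Shannon entropy, and put $u_1=C+H(\pi_1)$ and $u_2=H(\pi_2)$. Let $f$ be a smooth function of $\pi$ that equals $u_1(\pi_1)-u_1(\bar\pi_1)$ near $\bar\pi$. Choose it to have compact support among the positive policies with both rows non-uniform. Define
$$g^\theta(\pi)(s,a)=(C+\theta f(\pi))\,\mathbb 1[s=1]-\log\pi_s(a).$$
Take $C>\log|\mathcal A|$ so large that $\min g^0_1(\bar\pi)>\max g^0_2(\bar\pi)$.

For $n=2$, solvency says that one row lies strictly above the average and the other strictly below. Let $J$ be the set of $m\in\Delta(\mathcal S)$ for which the non-strict version holds for $(m\pi,g^\theta(\pi))$, for some $\pi\in\operatorname{supp}f$ and $\theta\in[0,1]$. This set is compact. It contains no point mass, because there the average lies strictly between two entries of one row.

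Choose a smooth $\chi:\Delta_+(\mathcal S)\to[0,1]$ with compact support and with $\chi=1$ near $J$. Writing $G=G_u$, set
$$R(m\pi)=e^{-G(m\pi)}\,g^{\varepsilon\chi(m)}(\pi),\qquad0<\varepsilon\le1.$$

*Softness.* We have $R=\nabla F+\varepsilon Q$, where $F=-e^{-G}$ and $Q$ is smooth with compact support in $D$. The Hessian of $F$ is
$$e^{-G}\big(\nabla^2G-\nabla G\,\nabla G^\top\big).$$
The form $\nabla^2G$ is negative semidefinite and vanishes only on directions $z\pi$. On a non-zero zero-sum direction of this kind, $\langle\nabla G,z\pi\rangle=z_1(u_1-u_2)\ne0$. So the Hessian of $F$ is negative definite along the simplex. By compactness of $\operatorname{supp}Q$, the reward $R$ is strictly monotone for small $\varepsilon$. Interior equilibria exist by the argument in Appendix A.1.

*Start-invariance.* Let $m\pi$ be the equilibrium of $(M,\mu)$, and let $m'\pi$ be the occupancy of $\pi$ from $\mu'$. If $f(\pi)=0$, then $R(m'\pi)$ is proportional to $R(m\pi)$. Otherwise Theorem 7 gives $m\in J$, so $g^\varepsilon(\pi)\in N_M$. Applying Theorem 7 to $(m'\pi,g^\varepsilon(\pi))$ gives $m'\in J$ as well. In both cases $R(m'\pi)\in N_M$.

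*Absence of a utility.* By the choice of $C$, and since $f(\bar\pi)=0$, some $\bar d=\bar m\bar\pi$ makes $(\bar d,R(\bar d))$ solvent. Then $\bar m\in J$. Near $\bar d$, the one-form defined by $e^GR$ is $\omega=\mathrm dG+\varepsilon f\,\mathrm dm_1$, and
$$\omega\wedge\mathrm d\omega=\varepsilon m_2\ \mathrm du_2\wedge\mathrm du_1\wedge\mathrm dm_1\ne0.$$
We use the Chow–Rashevskii theorem [9] in the following form. If a smooth one-form has $\omega\wedge\mathrm d\omega\neq0$ throughout a connected manifold, any two points are joined by a piecewise smooth curve tangent to $\ker\omega$.

Suppose a concave $\tilde F$ has $d^E$ as its unique maximiser in every environment. By Theorem 7, each $d$ near $\bar d$ equals some $d^E$. So $\tilde F$ is finite, and hence locally Lipschitz, there. Since $n=2$, the corresponding $N_M$ equals $\operatorname{span}(\mathbf 1,R(d))$. Optimality therefore gives a supergradient of $\tilde F$ at $d$ that vanishes on $\ker\omega$.

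It follows that $\tilde F$ has derivative zero almost everywhere along any curve tangent to $\ker\omega$. So $\tilde F$ is constant near $\bar d$, contradicting uniqueness of its maximisers. ∎

### 3.5 A Test with Two Demonstrations

Start-invariance quantifies over all dynamics. For analytic rewards, one kernel is enough to check it.

**Corollary 14.** *Let $R$ satisfy the hypotheses of Theorem 5 and be real-analytic. Suppose its Jacobian satisfies $\langle x,\nabla R(m\pi)x\rangle<0$ for all $m\pi\in D$ and all zero-sum $x$ not of the form $z\pi$. Fix $\gamma_0\in(0,1)$, and draw $(T,\mu,\mu')$ from any density. Almost surely, the policies in $(T,\gamma_0,\mu)$ and $(T,\gamma_0,\mu')$ agree if and only if $R$ has a regularised representation.*

*Proof.* A non-zero $x\in N_M^\perp$ is never of the form $z\pi$, because $I-\gamma P$ is invertible for stochastic $P$. So the equilibrium equations have a non-singular Jacobian, and $E\mapsto d^E$ is analytic. The squared distance $\Phi(T,\gamma,\mu,\mu')$ between the two policies is therefore analytic. If it vanishes with positive probability at $\gamma_0$, it vanishes identically at $\gamma_0$.

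Let $\gamma<\gamma_0$, let $\nu$ be uniform, and put
$$T_0=\frac{\gamma T+(\gamma_0-\gamma)\nu}{\gamma_0},\qquad\mu_0=\frac{(1-\gamma)\mu-(\gamma_0-\gamma)\nu}{1-\gamma_0}.$$
For $\mu$ near $\nu$, the triple $(T_0,\gamma_0,\mu_0)$ is an environment with the same polytope as $(T,\gamma,\mu)$. The kernel $T_0$ does not depend on $\mu$. So $\Phi$ vanishes on an open set, and hence everywhere. Theorem 5 then gives the representation. Conversely, a representation implies $\Phi\equiv0$. ∎

For $n\ge3$, no strictly monotone soft reward is start-invariant. To see this, take an equilibrium $m\pi$ and a small $z\ne0$ with $z\pi$ orthogonal to $\mathbf 1$ and to $R(m\pi)$. Under start-invariance, (4) would give
$$\langle R((m+z)\pi)-R(m\pi),z\pi\rangle=0.$$
With at least three states, the captain of Section 1 therefore changes policy with the start for almost every $(T,\mu,\mu')$.

## 4 Related Works

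I-CURL and its feasible set are due to Çelikok et al. [1], building on [2, 3]. They exhibit an expert for whom standard inverse RL fails, in one known environment. Theorem 5 identifies the soft experts for whom every regularised model fails across environments. Neu et al. [4] contrast regularisation of the joint distribution with regularisation of the policy, and Geist et al. [5] develop dynamic programming for convex policy regularisers. The easy direction of Theorem 5 belongs to this theory.

Converses to Bellman's principle are known for other classes of objectives. Marthe et al. [10] show that the continuous functionals of the return distribution that dynamic programming can optimise are equivalent to linear or exponential utilities. Osogami and Morimura [11] study independence of the initial state for risk-based objectives. Rosas et al. [12] give sufficient conditions for generalised Bellman recursions. Pitis [13] derives entropy regularisation from axioms that include expected utility, and Fudenberg et al. [14] axiomatise static perturbed utility. The general idea that dynamic consistency forces separability is classical [15]. Our result concerns arbitrary nonlinear dependence on the occupancy measure and, for $n\ge3$, does not assume that a preference ordering exists.

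Identifiability results for regularised inverse RL usually take the regularised model as given [16, 17, 18]. Liao et al. [19] characterise identified sets in entropy-regularised MFGs with linearly parameterised rewards. Amin and Singh [20] study identification of a linear reward when the environment can be varied, and Herman et al. [21] estimate rewards and dynamics jointly. We know of no earlier counterpart to Theorem 7 or Corollary 9. The necessity argument in Theorem 7 is the convex-order test for martingale couplings [6], and Step 2 of Proposition 11 adapts Minty's limiting argument [8].

In consumer theory, the weak axiom rules out revealed-preference cycles with two goods [22], but not with three [23]. Under start-invariance, the threshold in the number of states runs in the opposite direction, as it does for additive separability [24]. Proposition 13 uses the classical link between non-integrability and preference cycles [25].

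## 5 Discussion

Within soft rewards on at least three states, dependence on the initial distribution is the only behavioural reason to go beyond regularised MDPs. If it is absent, neither a concave utility nor a monotone game explains anything further. If it is present, no choice of stationary reward and regularisers is correct. For a model of a boundedly rational person, this determines whether the cognitive cost can be charged state by state.

The conclusion concerns behaviour and does not say that $R=\nabla G_u$. By Corollary 9, demonstrations leave a feasible reward free outside $\mathcal V$, and fix it on $\mathcal V$ only up to pointwise scale and shift.

**Limitations and Future Work.** Our proofs use fully mixed policies, positive kernels and a continuous reward. They do not cover hard constraints, non-differentiable utilities or population-dependent dynamics. Without analyticity, we assume start-invariance at every discount factor, and we do not know whether one suffices. The representation does not separate the reward from the regulariser. Finally, Corollary 14 compares exact policies. A finite-sample version would need a stability theorem showing that approximate start-invariance gives an approximate representation.

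## 6 Conclusion

A soft concave-utility expert can be described by one regularised MDP objective exactly when its policy ignores the initial distribution. The same holds for monotone mean-field games with at least three states, and this threshold is sharp. The proof rests on an explicit description of which occupancy measures can be optimal, which also determines what I-CURL can learn from all environments together.

## A Appendix

### A.1 Equilibria of Soft Rewards

*Proof of Lemma 3.* Two equilibria $d,d'$ of one environment satisfy $\langle R(d')-R(d),d'-d\rangle=0$. They therefore have the same policy, and so they are equal.

For continuity, let $d=d^E$ and take $\varepsilon$ small. If $x\in N_M^\perp$ and $|x|=\varepsilon$, then $d+x\in\mathcal K_E\cap D$ has a different policy from $d$. By (2), $\langle R(d+x),x\rangle<0$.

For $E'=(M',\mu')$ near $E$, let $d'$ be the occupancy in $E'$ of the policy of $d$. Both $d'$ and $N_{M'}^\perp$ vary continuously with $E'$. By compactness, $\langle R(d'+x),x\rangle<0$ on the $\varepsilon$-sphere of $N_{M'}^\perp$. By Brouwer's theorem, the projection of $R(d'+x)$ onto $N_{M'}^\perp$ vanishes somewhere in the $\varepsilon$-ball. Hence $|d^{E'}-d'|\le\varepsilon$. ∎

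*Existence in the examples.* Each example has the form $R=\nabla F+Q$, with $F$ and $Q$ continuous on the closed simplex. In each, $F$ is concave, is strictly concave on $\mathcal K_E\cap D$, and has infinite inward slope at the relative boundary of $\mathcal K_E$. So the map
$$d\mapsto\operatorname*{argmax}_{x\in\mathcal K_E}\ F(x)+\langle Q(d),x\rangle$$
is single-valued and continuous, with values in $D$. Any fixed point, which exists by Brouwer's theorem, is an equilibrium.

For the entropy-regularised examples, the first condition of Definition 2 follows from
$$\langle\log\pi'-\log\pi,\ m'\pi'-m\pi\rangle=\sum_s\big[m_s'\,\mathrm{KL}(\pi_s'\|\pi_s)+m_s\,\mathrm{KL}(\pi_s\|\pi_s')\big].$$

### A.2 Proof of Lemma 8

*Part 1.* Write $g=B_MV$ and $h=B_MW$. Obtain $M'$ by adding a small vector $z\perp\mathbf 1,V$ to one row $T(\cdot|s,a)$. Then $g=B_{M'}V$, so $h=B_{M'}W'$ for some $W'$. The rows of another action $b\ne a$ are unchanged, and $I-\gamma T(\cdot|\cdot,b)$ is invertible. Hence $W'=W$, and row $(s,a)$ gives $z\perp W$. Thus $W\in\operatorname{span}(\mathbf 1,V)$, which gives $h\in\operatorname{span}(\mathbf 1,g)$.

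*Part 2.* Write a non-constant $V$ as $Lx+\frac{c}{1-\gamma}\mathbf 1$, where $L>0$, $\min x=0$ and $\max x=1$. The equation $g=B_MV$ becomes
$$\gamma L\,(Tx)(s,a)=Lx_s+c-g(s,a).$$
A positive kernel solves it exactly when
$$0<Lx_s+c-g(s,a)<\gamma L\quad\text{for all }s,a.\tag{12}$$
For a given tuple $(x,c,L,\gamma)$, the solutions form a convex set. Exactly one has the form $T(k|s,a)\propto e^{\theta(s,a)x_k}$, and it depends continuously on the tuple. So it suffices to connect any two tuples that satisfy (12).

Let $Z$ be the set of pairs $(x,c)$, with $\min x=0$ and $\max x=1$, such that $g_s<c$ whenever $x_s=0$ and $g_s>c$ whenever $x_s=1$. Condition (12) implies $(x,c)\in Z$. Let $i$ maximise $\min_a g(\cdot,a)$, and let $j$ minimise $\max_a g(\cdot,a)$. Then $g_j<c<g_i$ throughout $Z$.

From any point of $Z$, first raise $x_i$ to $1$, then lower $x_j$ to $0$, and then move the other coordinates linearly to $1/2$. This path stays in $Z$ and ends at a fixed vector $x^*$. At $x^*$, the admissible values of $c$ form an interval. Hence $Z$ is path-connected.

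At each point of $Z$, the inequalities (12) with $\gamma$ replaced by $1$ hold for large $L$. They are open conditions and persist as $L$ grows. By compactness, one value of $L$ works along any given path in $Z$.

To connect two tuples, raise $L$ to this value, follow the path in $Z$, and lower $L$ to its target. By compactness again, this whole route satisfies (12) for a single $\bar\gamma<1$, which we take to exceed both given discount factors. Raising $\gamma$ to $\bar\gamma$ at the start and lowering it at the end completes the path.

*Part 3.* Let $x_i=1$, $x_j=0$ and $x_k=1/2$ otherwise. For large $L$, and then $\gamma$ near $1$, the tuple $(x,c,L,\gamma)$ satisfies (12) for both $g$ and $g'$. The two exponential kernels from Part 2 share the same $V$, and they agree wherever $g$ and $g'$ agree. ∎
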